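# Deep Network Approximation Beyond the VC-Dimension Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for deep network approximation usually come from the VC-dimension, which can be infinite once a network contains a sine. Networks with both the sine and the arctangent are known to obey no lower bound at all: one architecture of fixed size is dense in $C([0,1]^d)$. We prove that, among the elementary functions, this pair is the only source of fixed-size universality. Consider networks of fixed size built from arithmetic, comparisons, $\exp$, $\log$ and $\sin$, with unrestricted real weights. We show that every continuous function of one variable that they approximate to arbitrary accuracy is itself given locally, on a dense open set, by an exact formula in these operations. In particular, they cannot approximate $\arctan x$ to arbitrary accuracy. This holds although sine networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ approximate all smooth functions with error $\mathcal O(N^{-L})$, which we also prove.

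## 1 Introduction

A basic aim of deep network approximation is to determine the smallest error that a given architecture can attain. For ReLU networks the answer is almost complete. Let $C^s_u([0,1]^d)$ be the unit ball of $C^s([0,1]^d)$. Lu, Shen, Yang and Zhang [14] showed that width $N$ and depth $L$ give the error $(NL)^{-2s/d}$ on this ball, up to logarithms, and that the VC-dimension rules out anything substantially better. They asked what happens for other activation functions and architectures.

The answer can be entirely different. With suitable activations, a network of fixed size attains arbitrarily small error for every continuous function [15, 19, 22]. The first question about any architecture is therefore whether its error has a positive lower bound at all. For deep networks with periodic components, such as sine activations or trainable Fourier features, the VC-dimension gives no information. This paper answers the question for networks built from elementary functions.

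### 1.1 Main result

We use a model that covers many architectures at once. Let $\mathcal A\subseteq\{\exp,\log,\sin,\arctan\}$. A *formula over $\mathcal A$* starts from the coordinates of $x$ and arbitrary real constants. Each step applies $+$, $\times$, $t\mapsto 1/t$, $\operatorname{sgn}$, or a member of $\mathcal A$ to values already available. We set $1/0=0$, and $\log t=0$ for $t\le0$. Let $\mathcal F_W(\mathcal A)$ be the set of functions on $[0,1]^d$ computed in at most $W$ steps, and define

$$\mathcal E_W(\mathcal A)=\sup_{f\in C^s_u([0,1]^d)}\ \inf_{\phi\in\mathcal F_W(\mathcal A)}\|\phi-f\|_{L^\infty([0,1]^d)}.$$

For a suitable $W$, the set $\mathcal F_W(\exp,\log,\sin)$ contains all functions implemented by any fixed architecture assembled from:

- ReLU and its powers, ELU, sigmoid, tanh, softplus, SiLU, Mish, and the tanh form of GELU;
- sine, Gaussian, Gabor, sinc and snake activations;
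- pooling, normalization, softmax attention, and rotary or Fourier embeddings.

**Theorem 1.1.** *Let $d=1$ and $W\in\mathbb N^+$. Suppose that $\phi_n\in\mathcal F_W(\exp,\log,\sin)$ converge in measure to $f\in C([0,1])$. Then every open interval in $[0,1]$ contains an open interval on which $f$ is real analytic and equals a formula over $\{\exp,\log,\sin\}$. The function $\arctan$ equals no such formula on any open interval.*

No bound on the weights is assumed, and sines may be nested to any fixed depth. The theorem gives a complete classification.

**Corollary 1.2.** *Let $s,d\in\mathbb N^+$.*

1. *For every $W$ there is $c>0$ such that $\|\phi-\arctan x_1\|_{L^1([0,1]^d)}\ge c$ for all $\phi\in\mathcal F_W(\exp,\log,\sin)$.*
2. *We have $\mathcal E_W(\mathcal A)=0$ for some $W$ if and only if $\mathcal A$ contains both $\sin$ and $\arctan$.*

The next theorem shows that this positive error has no polynomial lower bound. Here $\omega_f$ is the modulus of continuity in the Euclidean norm.

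**Theorem 1.3.** *For $f\in C([0,1]^d)$ and integers $N\ge2$, $L\ge1$, there is a feed-forward network $\phi$ with the single activation $\sin$, width $Cd^2N$ and depth $CdL$ such that*

$$\|\phi-f\|_{L^\infty([0,1]^d)}\le2\,\omega_f\big(\sqrt d\,N^{-L}\big),$$

*where $C$ is an absolute constant. For $f\in C^s_u([0,1]^d)$ the error is at most $2dN^{-L}$.*

### 1.2 Contributions and related work

The contributions are the following.

(i) **Lower bound.** We exclude fixed-size universality for a large class of networks with infinite VC-dimension, at every depth and in every $L^p$-norm.

(ii) **Structure of limits.** Letting the weights diverge produces no new continuous functions locally: the limits are again formulas.

(iii) **Upper bound.** The sine alone attains, for all smooth functions, the rate $N^{-L}$ that ReLU networks attain for polynomials in [14].

For ReLU networks, the estimates of [14] were sharpened in [16, 20, 21], and the lower bounds rest on [2]. For sigmoid networks, polynomial lower bounds follow from the VC-dimension estimate of Karpinski and Macintyre [11]; see [24].

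Universal formulas of fixed size go back to Boshernitzan [3], Maiorov and Pinkus [15], and Laczkovich and Ruzsa [12]. Yarotsky [22] proved fixed-size universality for the activations $\{\sin,\arcsin\}$, and excluded it for piecewise Pfaffian activations. Shen, Yang and Zhang [19] obtained it from one activation that contains a triangle wave. A Sobolev version appears in [13].

The closest earlier work is Yarotsky [23]. It excludes universality for networks with at most one layer of transcendental activations, and for some special families with two hidden layers. To our knowledge the general case was open, even for networks whose only activation is the sine.

Super-polynomial rates are known when the sine is combined with other activations. Examples are $e^{-c\sqrt W}$ in [24] and the exponential rates in [10, 26]. Theorem 1.3 is a complement to these results. The main contribution is Theorem 1.1.

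| operations | error $\mathcal E_W$ | source |
|---|---|---|
| no $\sin$ | positive; polynomial for ReLU and sigmoid networks | [11, 14, 22, 24] |
| $\sin$, no $\arctan$ | **positive**, and at most $Ce^{-cW}$ | this paper |
| $\sin$ and $\arctan$ | zero for large $W$ | [22] |

### 1.3 Discussion

**Why the known methods do not apply.** Sine networks of fixed size can fit arbitrary signs on arbitrarily large finite sets, so counting sign patterns fails. Also, $\arctan$ is Pfaffian and satisfies an algebraic differential equation, just as $\log$ does. A proof that used only these properties would also cover the pair $\{\sin,\arctan\}$, for which the conclusion is false. Our proof separates the two functions through Theorem 2.1(ii).

**What is not proved.** The lower bound is obtained by compactness. We do not estimate the constant $c$ in Corollary 1.2, so the optimal rate for sine networks remains undetermined. The error function, and hence the exact form of GELU, is not covered. We also do not close the known quantitative gaps for ReLU networks with unbounded weights [16] or for sigmoid networks [24].

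**Organization.** Section 2 derives Theorem 1.1 from Theorems 2.1 and 2.2, and proves Theorem 1.3. Theorems 2.1 and 2.2 are proved in Sections 3 and 4. Section 5 proves two supporting propositions, and Section 6 concludes.

## 2 Limits of networks of fixed size

### 2.1 Notation

- ${}^*\mathbb R$ is the ultrapower of $\mathbb R$ along a free ultrafilter on $\mathbb N$. A sequence of weights is thus one *hyperreal* weight. Sets and functions defined by sequences are called *internal*. Derivatives, flows and Lebesgue measure of internal objects are taken term by term.
- A hyperreal is *finite* if it is bounded by a real number, and *infinite* otherwise. It is *infinitesimal* if its absolute value is below every positive real. We write $a\approx b$ if $a-b$ is infinitesimal. For finite $a$, the real number $\operatorname{st}a$ is defined by $\operatorname{st}a\approx a$.
- We write $a\ll b$ if $a/b$ is infinitesimal, and $a\asymp b$ if $a/b$ and $b/a$ are finite.
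- A *box* $Q\subset\mathbb R^{r+1}$ is a product of nonempty bounded open intervals. Its coordinates are $z=(z_0,\dots,z_r)$, and $\partial_j=\partial/\partial z_j$. A property of internal functions holds *on $Q$* if it holds at every point of ${}^*Q$. An internal function that is finite on $Q$ is bounded there by a real number. *Shrinking* means passing to a sub-box.
- A *tame function* on $Q$ is built in finitely many steps from hyperreal constants and the generators
$$z_0,\quad \cos z_1,\ \sin z_1,\ \dots,\ \cos z_r,\ \sin z_r.$$
The allowed steps are $+$, $\times$, $\exp$, the reciprocal of a nowhere vanishing function, the logarithm of a positive function, and the sine or cosine of a function that is **finite** on $Q$. The coordinates $z_1,\dots,z_r$ themselves are not generators.
- A tame function is *standard* if its constants are real. It is then an ordinary real-analytic function.

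Tame functions are closed under partial differentiation and under fixing coordinates at real values.

### 2.2 Proof of Theorem 1.1

The first ingredient describes limits when the arguments of all sines stay bounded.

**Theorem 2.1.**

(i) *After shrinking, every tame function is either infinite or infinitesimally close to a standard tame function of the same coordinates.*

(ii) *Let $G$ be a standard tame function of $z_1,\dots,z_r$ only. Let $\omega\in\mathbb R^r$ have rationally independent entries. If $\omega\cdot\nabla G=\alpha+\beta G$ with $\alpha,\beta\in\mathbb R$, then $G$ is constant.*

The second ingredient removes the unbounded arguments by turning them into new coordinates.

**Theorem 2.2.** *Let $F$ be a formula in one variable over $\{\exp,\log,\sin\}$ with hyperreal constants, and let $I$ be an open interval. There are a box $Q$ whose first factor lies in $I$, an internal set $\Gamma\subset{}^*Q$, and a tame function $\widehat F$ on $Q$ such that:*

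(i) *$F(z_0)=\widehat F(z)$ for all $z\in\Gamma$;*

(ii) *for every sub-box $P$, the set $\{z_0:z\in\Gamma\cap{}^*P\}$ has non-infinitesimal measure.*

*Proof of Theorem 1.1.* Apart from the values of the constants, there are finitely many formulas with at most $W$ steps. After passing to a subsequence, the $\phi_n$ therefore define one formula $F$ with hyperreal constants. By convergence in measure, $F(x)\approx f(\operatorname{st}x)$ outside an internal set $X$ of infinitesimal measure.

Apply Theorem 2.2 to a given interval $I$. Every sub-box of $Q$ contains a point $z\in\Gamma$ with $z_0\notin X$, and at this point $\widehat F(z)\approx f(\operatorname{st}z_0)$. Hence $\widehat F$ is not infinite on any sub-box. By Theorem 2.1(i), after shrinking, $\widehat F\approx G$ for a standard tame function $G$. Then $G(z)=f(z_0)$ on a dense subset of the box, and so everywhere on it by continuity. Fixing $z_1,\dots,z_r$ gives the required analytic formula for $f$.

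Finally, suppose that $\arctan$ equals a formula on an interval. The preceding argument, applied there to a constant sequence, gives a standard tame function $g(z_0)$ equal to $\arctan z_0$ on a smaller interval. Then $G(z_1)=g(\sin z_1/\cos z_1)$ is standard tame on some interval, and $G'=1$. This contradicts Theorem 2.1(ii). ∎

*Proof of Corollary 1.2.* If (1) fails, some sequence converges to $\arctan x_1$ in $L^1$. By Fubini's theorem, a subsequence converges in $L^1$ on some line parallel to the first axis. This contradicts Theorem 1.1.

For (2), a nonzero multiple of $\arctan x_1$ lies in $C^s_u([0,1]^d)$. Hence (1) gives $\mathcal E_W(\mathcal A)>0$ whenever $\arctan\notin\mathcal A$. The other two cases are essentially in [22], and we recall the arguments.

If $\sin\notin\mathcal A$, then $\mathcal F_W(\mathcal A)$ is a definable family in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. Its members have a uniformly bounded number of sign changes on lines. For large $K$, they therefore cannot converge to a nonzero multiple of $\sin(Kx_1)$.

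If $\sin,\arctan\in\mathcal A$, then $t-\pi^{-1}\arctan(\tan\pi t)$ is the integer nearest to $t$ for almost every $t$. So the index $j\in\{1,\dots,n\}$ of the grid cell containing $x$ is computed almost everywhere in $\mathcal O(d)$ steps, however fine the grid. The numbers $1/(\pi+j)$ are rationally independent because $\pi$ is transcendental. By Kronecker's theorem, the vectors $(\sin\frac w{\pi+j})_{j\le n}$ with $w\in\mathbb R$ are dense in $[-1,1]^n$. Thus $\mathcal E_W(\mathcal A)=0$ for some $W=\mathcal O(d)$. ∎

### 2.3 How small the error can be: proof of Theorem 1.3

We follow the scheme of rounding and table lookup in [22]. Exact rounding is replaced by iteration of an analytic contraction toward the integers, a device used in [9]. Cell boundaries are handled by shifted copies, as in [14, 20].

Put $K=N^L$ and $\varepsilon=\omega_f(\sqrt d/K)$. Constant $f$ is trivial, so we may assume $f(0)=0$ and $\|f\|_\infty=1$. Then $\varepsilon\ge1/K$.

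For a polynomial $p$ of degree at most $2N$, the function $p(h^{-1}\sin hu)$ is a constant plus a combination of $2N$ sine neurons. It tends to $p(u)$ uniformly on compact sets as $h\to0$. It therefore suffices to reach an error below $2\varepsilon$ with $\mathcal O(dL)$ layers of $\mathcal O(d^2)$ units, where each unit applies $\sin$ or such a polynomial. Identities and products are then available.

**Step 1: Rounding.** Let $p$ be the Taylor polynomial of $\arcsin$ of degree $2N-1$, and put
$$R(t)=t-\tfrac1{2\pi}\,p(\sin2\pi t).$$
This function is odd and satisfies $R(t+1)=R(t)+1$. It is nondecreasing, since $0\le p'(u)\le(1-u^2)^{-1/2}$. On $[0,\frac12]$ we have $0\le R(t)\le t-\frac1{2\pi}\sin2\pi t$.

With $\delta=\frac1{6(d+1)}$, it follows that $\mathcal O(d)$ iterations map $[-\frac12+\delta,\frac12-\delta]$ into $[-\frac1{40},\frac1{40}]$. On the latter interval,
$$|R(t)|\le(2\pi|t|)^{2N}\le|t|^N.$$
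Put $M=K^{2d+7}$, and let $S$ be the map obtained after $2(2d+7)L$ further iterations. Whenever $\operatorname{dist}(t,\mathbb Z+\frac12)\ge\delta$, the value $S(t)$ is within $\tau=40^{-M^2}$ of the integer nearest to $t$.

**Step 2: Lookup.** Let $n=(K+2)^d\le K^{2d}$ and $y_1,\dots,y_n\in[-1,1]$. Choose $w_j\in[0,2\pi j^{-M})$ successively so that $\sin(j^M(w_1+\dots+w_j))=y_j$. For $j<n$ we have $(1+1/j)^M\ge M/n\ge K^7$. Hence $w=\sum_jw_j\le4\pi$, and
$$|\sin(wj^M)-y_j|\le4\pi K^{-7}\le\tfrac1{4K}.$$
The map $u\mapsto\sin(wu^M)$ needs $\mathcal O(dL)$ layers. Changing $u\in[1,n]$ by at most $n\tau$ changes its value by at most $4\pi Mn^M\tau\le\frac1{4K}$.

For $\nu=0,\dots,d$, put $t_{\nu,i}=Kx_i+\frac\nu{d+1}$. Apply such a lookup to $1+\sum_i(K+2)^{i-1}S(t_{\nu,i})$, where $y_j$ is a value of $f$ on the $j$th cell of the shifted grid. This gives a function $g_\nu$ with $|g_\nu|\le1$. Moreover, $|g_\nu-f|\le\frac32\varepsilon$ wherever every $t_{\nu,i}$ is at distance at least $\delta$ from $\mathbb Z+\frac12$.

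**Step 3: Gluing.** Define
$$\lambda_\nu=\prod_{i=1}^d\big(1-S(t_{\nu,i}+2\delta)+S(t_{\nu,i}-2\delta)\big)\in[0,1].$$
Wherever the distance condition of Step 2 fails, $\lambda_\nu\le2\tau$. For each $i$, at most one $\nu$ has $\operatorname{dist}(t_{\nu,i},\mathbb Z+\frac12)<3\delta$. So at every point some $\nu$ has $\lambda_\nu\ge1-2d\tau$.

Set $\phi_{-1}=0$ and $\phi_\nu=\lambda_\nu g_\nu+(1-\lambda_\nu)\phi_{\nu-1}$. Then $\phi_d$ is a convex combination of $0,g_0,\dots,g_d$. The term $0$ and the inaccurate terms have total weight at most $(4d+2)\tau$. Hence
$$|\phi_d-f|\le\tfrac32\varepsilon+(8d+4)\tau<2\varepsilon.\qquad∎$$

## 3 Proof of Theorem 2.1

The following lemma is used repeatedly. Applied to quotients, it lets us compare any two nowhere vanishing tame functions after shrinking.

**Lemma 3.1.** *Let $U$ be tame. After shrinking, $U$ has constant sign, possibly zero, and it is infinite, infinitesimal, or $\asymp1$. If $U$ is finite (respectively infinitesimal), then after shrinking so are its partial derivatives.*

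*Proof.* We have $U=t(\cdot,a)$, where $a$ is a tuple of hyperreals and $t$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. Cut the box, of dimension $n$, into $K^n$ equal cells. Each member of a definable family of sets with empty interior meets at most $CK^{n-1}$ cells, with $C$ independent of $K$ and of the member [25, Chapter 5]. Apply this to the boundaries of
$$\{U>0\},\quad\{U<0\},\quad\{|U|\le m\},\quad\{|U|\le1/m\}.$$
For one large fixed $K$ and each $m\in\mathbb N^+$, some cell avoids all four boundaries. One cell does so for infinitely many $m$, and the first assertion holds on its interior.

Now apply the first assertion to $\partial_jU$, and use the mean value theorem on a segment of real length. If $U$ is finite, $\partial_jU$ cannot be infinite. If $U$ is infinitesimal, $\partial_jU$ must be infinitesimal. ∎

If $U$ and its first derivatives are finite, then $U^\circ=\operatorname{st}U$ is a Lipschitz function on the real box, and $U\approx U^\circ$. If the second derivatives are also finite, Taylor's formula shows that $U^\circ$ is $C^1$ and $\partial_j(U^\circ)=(\partial_jU)^\circ$.

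### 3.1 Proof of part (i)

We expand the constants in generalized power series and keep track of the real coefficients. This use of series goes back to van den Dries, Macintyre and Marker [6]. A convenient field of series is the field $\mathbf{No}$ of surreal numbers. We need the following facts [5, 8].

- **(S1)** Each $y\in\mathbf{No}$ is a unique Hahn series $\sum_{\mathfrak m}y_{\mathfrak m}\mathfrak m$ with real coefficients. The monomials $\mathfrak m$ are exactly the exponentials of the *purely infinite* series, meaning those supported on infinite monomials.
- **(S2)** With its exponential, and with restricted analytic functions evaluated by Taylor series, $\mathbf{No}$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$.
- **(S3)** The surreals of countable length form an elementary substructure $\mathbf{No}(\omega_1)$. Each of its elements has countable support contained in $\mathbf{No}(\omega_1)$. Any two countable subsets $A<B$ of it are separated by one of its elements.

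Let $H=t(\cdot,a)$ be tame. By Lemma 3.1, we may assume that $H$ and its first derivatives are finite on a box $Q$ with rational vertices. Choose an integer $M$ that bounds the Lipschitz constant of $H$ and the arguments of all its sines and cosines.

Consider the countable language of ordered fields with $\exp$, and with $\sin$ and $\cos$ restricted to $[-M,M]$. In an o-minimal structure, one-variable types are determined by cuts. So (S3) implies that $\mathbf{No}(\omega_1)$ is $\aleph_1$-saturated in this language. It therefore contains a tuple $a'$ satisfying the same first-order formulas as $a$.

In particular, $t(\cdot,a')$ is well defined and $M$-Lipschitz on $Q$. At rational points it satisfies the same rational inequalities as $H$. Hence
$$H^\circ(z)=\operatorname{st}t(z,a')\qquad\text{for all real }z\in Q. \tag{3.1}$$

For $y\in\mathbf{No}$, let $\mathcal S(y)$ be the smallest set that contains $y$ and contains $\log\mathfrak m$ whenever $\mathfrak m$ occurs in one of its elements. Call the coefficients of the elements of $\mathcal S(y)$ the *hereditary coefficients* of $y$. By (S3), the hereditary coefficients of the entries of $a'$ form a countable set $k_0$.

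Fix a real $z\in Q$. Let $k\subset\mathbb R$ be the smallest field that contains $k_0$ and the values at $z$ of the generators occurring in $H$, and is closed under $\exp,\log,\sin,\cos$. Let $\mathbf{No}_k$ consist of the surreals whose hereditary coefficients lie in $k$. Equivalently, these are the series with coefficients in $k$ and support in
$$\mathfrak M_k=\{\mathfrak m:\log\mathfrak m\in\mathbf{No}_k\}.$$

This description shows that $\mathbf{No}_k$ is an additive group, so $\mathfrak M_k$ is a multiplicative group. Thus $\mathbf{No}_k$ is a field of Hahn series. It is closed under substituting an infinitesimal into a power series with rational coefficients. Let $y_\infty$ be purely infinite, $c$ real and $\epsilon$ infinitesimal. Then

$$e^{y_\infty+c+\epsilon}=e^{y_\infty}e^ce^\epsilon,\qquad \log\big(c\,\mathfrak m(1+\epsilon)\big)=\log c+\log\mathfrak m+\log(1+\epsilon)\quad(c>0).$$

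These identities, (S1), and the addition formulas for $\sin(c+\epsilon)$ and $\cos(c+\epsilon)$ show that $\mathbf{No}_k$ is closed under every step in the computation of $t(z,a')$. By (3.1), $H^\circ(z)\in k$.

So for each real $z\in Q$, we have $H^\circ(z)=g(z)$ for one of countably many expressions $g$ in the generators and the constants $k_0$. Here all denominators of $g$ are nonzero at $z$, and all arguments of logarithms are positive. For each $g$, the set of such $z$ is closed in an open set. By Baire's theorem, one of these sets contains the closure of a box. On this box, $g$ is standard tame and $H\approx g$. ∎

### 3.2 Proof of part (ii)

The argument is in the spirit of the structure theorems for elementary functions [4, 17]. We use the following case of Ax's theorem [1, Theorem 3].

> Let $D$ be a derivation of a field of characteristic zero, with field of constants $C$. Suppose that $Dv_l=v_l\,Dy_l$ and $v_l\ne0$ for $l=1,\dots,n$. If the $y_l$ are $\mathbb Q$-linearly independent modulo $C$, then $\operatorname{trdeg}_C C(y_1,\dots,y_n,v_1,\dots,v_n)\ge n+1$.

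Put $D=\omega\cdot\nabla$. If $\beta\ne0$ and $G$ is nonconstant, then $\log|G+\alpha/\beta|$ is standard tame on a sub-box, and its $D$-derivative is $\beta$. It therefore suffices to treat the case in which $DG$ is constant.

Work in the fraction field of the complex-valued real-analytic functions on the box, and let $C=\ker D$. The function $G$ lies in the last field of a tower
$$K_0=\mathbb C(e^{iz_1},\dots,e^{iz_r}),\qquad K_k=K_{k-1}(y_k,e^{y_k}).$$
Each step has one of two types:

(a) $y_k\in K_{k-1}$ is real-valued or purely imaginary;

(b) $y_k$ is **real-valued** and $e^{y_k}\in K_{k-1}$.

The arctangent would require an imaginary $y_k$ in (b). This is the one place where its absence matters. We prove by induction on $k$ that

$$g\in K_k\ \text{ and }\ Dg\in\mathbb C\quad\Longrightarrow\quad g\in\mathbb C. \tag{3.2}$$

Select those $y_l$, $l\le k$, that are not rational combinations of their predecessors modulo $\mathbb C$, and let $q$ be their number. A selected step raises the transcendence degree by at most one. Any other step is algebraic. Thus $\operatorname{trdeg}_{\mathbb C}K_k\le r+q$.

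We claim that $iz_1,\dots,iz_r$ and the selected $y_l$ are $\mathbb Q$-linearly independent modulo $C$. Suppose that $i\,m\cdot z+y\in C$, where $m\in\mathbb Z^r$ and $y$ is an integer combination of the selected $y_l$. Then $Dy=-i\,m\cdot\omega$. We show that $y$ is constant.

- If $k=0$, then $y=0$.
- If step $k$ has type (a), then $y\in K_{k-1}$, and the induction hypothesis applies.
- If step $k$ has type (b), then $\operatorname{Im}y\in K_{k-1}$ has constant $D$-derivative, so it is constant. Hence $m\cdot\omega=0$ and $Dy=0$. Now $e^y\in K_{k-1}$ and $De^y=0$, so $y$ is constant.

It follows that $m\cdot\omega=0$. Hence $m=0$, and the coefficients of $y$ vanish as well. This proves the claim.

Since $z_j-(\omega_j/\omega_1)z_1\in C$ for all $j$, Ax's theorem gives
$$\operatorname{trdeg}_C C(K_k,z_1)\ge r+q+1.$$
Therefore $\operatorname{trdeg}_C C(K_k)=r+q$ and $z_1\notin C(K_k)$.

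Let $g\in K_k$ satisfy $Dg=\alpha\in\mathbb C$. If $\alpha\ne0$, then $z_1-\omega_1g/\alpha\in C$, which is impossible. So $g\in C$. If $g\notin\mathbb C$, it belongs to a transcendence basis of $K_k$ over $\mathbb C$. This would give $\operatorname{trdeg}_C C(K_k)\le r+q-1$, which is also impossible. This proves (3.2). ∎

## 4 Proof of Theorem 2.2

### 4.1 Proof sketch of Theorem 2.2

For infinite $\lambda$, the phase $z_1=\lambda x \bmod 2\pi$ behaves like a variable independent of $x$. Not every large phase does: modulo $2\pi$, the phase $\lambda x+\sin\lambda x$ is a function of $z_1$. We therefore keep a list of independent phases, sorted by speed, and reduce each new phase against this list.

A *chart* consists of:

- a box $Q=I\times J_1\times\dots\times J_r$ with $|J_j|<2\pi$;
- tame functions $U_1,\dots,U_r$ on $Q$;
- an ordered partition of $\{0,\dots,r\}$ into *blocks* $B_0=\{0\},B_1,\dots,B_h$.

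These must satisfy three conditions.

**(C1)** For $j\in B_b$ with $b\ge1$, the phase $U_j$ depends only on coordinates in blocks before $B_b$.

This allows us to define the *frequencies* $\Omega_j$ recursively, together with a derivation $\xi$:
$$\Omega_0=1,\qquad\Omega_j=\sum_i\Omega_i\,\partial_iU_j,\qquad \xi=\sum_j\Omega_j\,\partial_j.$$
Let $\Lambda_b=|\Omega_j|$ for one fixed $j\in B_b$.

**(C2)** On $Q$ we have $1=\Lambda_0\ll\Lambda_1\ll\dots\ll\Lambda_h$, and $\Omega_j\asymp\Lambda_b$ for $j\in B_b$.

**(C3)** No nontrivial integer combination $\sum_{j\in B_b}m_j\Omega_j$ is $\ll\Lambda_b$ on any sub-box.

The *curve* of the chart is
$$\Gamma=\{z\in{}^*Q:\ z_j-U_j(z)\in2\pi\,{}^*\mathbb Z\ \text{ for } j=1,\dots,r\}.$$
By (C1), it is a smooth graph over an internal open set of values $x=z_0$. Along it, $\xi=d/dx$. Shrinking a chart gives a chart.

After shrinking, the vector
$$\omega_b=\big((\Omega_j/\Lambda_b)^\circ\big)_{j\in B_b}$$
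is a continuous function of the coordinates in earlier blocks. By (C3), the zero set of each nontrivial integer combination of its entries is nowhere dense. Baire's theorem then gives:

$$\text{the entries of }\omega_b(p)\text{ are rationally independent for a dense set of real points }p. \tag{4.1}$$

We need two propositions. The first says that the curve fills its box.

**Proposition 4.1.** *For every chart, $\{z_0:z\in\Gamma\}$ has non-infinitesimal measure.*

The second says that a phase which depends strongly on a block moves much faster than that block.

**Proposition 4.2.** *In a chart, let $U$ be a tame function of the blocks $B_0,\dots,B_b$. If $\partial_jU$ is infinite for some $j\in B_b$, then $\xi U\gg\Lambda_b$ after shrinking.*

Proposition 4.2 fails if the arctangent is allowed. In that case $z_1$ itself is available. For infinite $\mu$, the function $\mu(\lambda z_0-z_1)$ then depends strongly on $z_1$ but is locally constant along the curve. This is the staircase behind the universality proof in Section 2.2.

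### 4.2 Construction of the chart

We modify charts in three ways.

1. **Shrink** the box.
2. **Divide** a coordinate $z_j$, $j\ge1$, by $m\in\mathbb N^+$. That is, substitute $z_j=mz_j'$ in all functions, and replace $J_j$ and $U_j$ by $J_j/m$ and $U_j/m$. This divides $\Omega_j$ by $m$ and preserves (C1)–(C3).
3. **Adjoin** a coordinate with interval $(0,1)$ and a given phase, provided (C1)–(C3) remain true.

In each case, the natural map from the new box to the old one preserves $z_0$ and sends the new curve into the old curve. It also pulls tame functions back to tame functions. For division, this holds because $\cos mz_j'$ and $\sin mz_j'$ are polynomials in $\cos z_j'$ and $\sin z_j'$.

**Lemma 4.3.** *Let $U$ be tame on a chart. After finitely many modifications, $\cos U$ and $\sin U$ agree on the curve with tame functions.*

*Proof.* We prove this by induction on $c\in\{1,\dots,h+1\}$ under the hypothesis

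$$U\text{ depends only on blocks before }B_c,\quad\text{and}\quad \xi U\ll\Lambda_c. \tag{4.2}$$

For $c=h+1$, the hypothesis is understood to be empty, so that case is the lemma.

**Step 1: Remove finite dependence.** If $U$ is constant, then $\cos U$ and $\sin U$ are constants and we are done. Otherwise let $B_b$ be the last block on which $U$ depends. Shrink so that each $\partial_jU$ with $j\in B_b$ is either finite or infinite.

Suppose that all are finite. Write $U=U^*+R$, where $U^*$ is obtained by fixing the coordinates in $B_b$ at real values. Then $R$ is finite, so $\cos R$ and $\sin R$ are tame. By Lemma 3.1, $\xi R/\Lambda_b$ is finite after shrinking. Hence $U^*$ satisfies (4.2), and by the addition formulas it suffices to treat $U^*$.

Repeating this, we reach either a constant or a function $U$ with an infinite derivative in its last block $B_b$. In the second case, Proposition 4.2 gives $\xi U\gg\Lambda_b$ after shrinking.

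**Step 2: Insert the phase or reduce it.** Shrink so that $\xi U$ is related to each $\Lambda_a$ by $\ll$, $\asymp$ or $\gg$. There are three cases.

*Case 1: there is no $a$ with $\xi U\asymp\Lambda_a$.* Adjoin a coordinate with phase $U$ as a new block, placed according to the size of $\xi U$. It comes after $B_b$, so (C1)–(C3) hold. On the new curve, $\cos U$ and $\sin U$ equal the new generators.

*Case 2: $\xi U\asymp\Lambda_a$, and adding $\xi U$ to the frequencies of $B_a$ preserves (C3).* Here $a>b$. Adjoin a coordinate with phase $U$ to $B_a$, and conclude as in Case 1.

*Case 3: $\xi U\asymp\Lambda_a$, and (C3) would fail.* Here $b<a<c$. On some sub-box there is a nontrivial integer relation
$$m\,\xi U-\sum_{j\in B_a}m_j\Omega_j\ll\Lambda_a.$$
By (C3) for the present chart, $m\neq0$, and we may take $m>0$. Shrink to this sub-box and divide every coordinate in $B_a$ by $m$. In terms of the new phases, put
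$$U'=U-\sum_{j\in B_a}m_jU_j.$$
This function satisfies (4.2) with $a$ in place of $c$. On the curve, $U\equiv U'+\sum_j m_jz_j$ modulo $2\pi$. The induction hypothesis for $U'$ and the addition formulas finish the proof.

Case 3 cannot occur when $c=1$, which starts the induction. ∎

*Proof of Theorem 2.2.* Start with the chart with $r=0$ on a bounded open subinterval of $I$. Go through the steps of $F$ in order. We maintain that every value computed so far agrees on the curve with a tame function.

Sums, products and exponentials need no modification of the chart. For a reciprocal, a logarithm or a sign, shrink so that the tame function representing the argument has constant sign. For a sine, use Lemma 4.3. Earlier representations survive all modifications. This gives (i). Part (ii) is Proposition 4.1, applied to the final chart restricted to $P$. ∎

## 5 Proofs of the propositions in Section 4.1

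### 5.1 Proof of Proposition 4.1

We use induction on $h$. The case $h=0$ is clear. Write $Q=Q'\times J$, where $J$ carries the last block. The earlier blocks form a chart on $Q'$, with curve $\Gamma'$. Let $E\subseteq E'$ be the projections of $\Gamma$ and $\Gamma'$ to the $z_0$-axis. We may shrink freely, since this only decreases $E$.

**Step 1: After shrinking, $\xi(1/\Lambda_b)$ is finite for every $b$.** This is clear for $b=0$. The quotient $\rho=\Lambda_{b-1}/\Lambda_b$ is finite and depends only on blocks before $B_b$. By Lemma 3.1, $\xi\rho/\Lambda_{b-1}$ is finite after shrinking. The assertion follows inductively from
$$\xi(1/\Lambda_b)=\xi\rho/\Lambda_{b-1}+\rho\,\xi(1/\Lambda_{b-1}).$$

**Step 2: The last block follows a linear flow.** By (4.1), choose $p\in Q'$ such that $\omega_h(p)$ has rationally independent entries. Let $J_*$ be a box whose closure lies in $J$. By the Kronecker–Weyl theorem, there are real $T,\delta>0$ such that
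$$\big|\{t\in[0,T]:\ v+t\,\omega_h(p)\in J_*\ \text{ modulo }2\pi\}\big|\ge\delta\qquad\text{for every }v.$$
Choose a box $P\ni p$ whose closure lies in $Q'$. Take it so small that $T|\omega_h-\omega_h(p)|$ on $P$ is less than half the distance from $J_*$ to the complement of $J$.

Let $g_t$ be the flow of $\xi/\Lambda_h$ on ${}^*Q'$. All components of this field on $Q'$ are infinitesimal. So for $z'\in{}^*P$, the flow exists on $[0,T]$ and $g_tz'\approx z'$. It preserves $\Gamma'$, because $\xi(z_j-U_j)=0$. For the phases of the last block,
$$\big(U_j(g_tz')\big)_{j\in B_h}\approx\big(U_j(z')\big)_{j\in B_h}+t\,\omega_h(\operatorname{st}z').$$
Hence every orbit starting in $\Gamma'\cap{}^*P$ spends time at least $\delta$ over $E$.

**Step 3: Compare measures.** Identify $\Gamma'$ with $E'$. The flow then solves $\dot x=1/\Lambda_h$. Its derivative with respect to the starting point is $\exp\int_0^t\xi(1/\Lambda_h)$, which is $\asymp1$ by Step 1. Let $E_P'$ be the projection of $\Gamma'\cap{}^*P$. Fubini's theorem gives, with a real constant $C$,
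$$\delta\,|E'_P|\le\int_0^T\big|\{x\in E'_P:g_tx\in E\}\big|\,dt\le CT\,|E|.$$
By the induction hypothesis, $|E_P'|$ is not infinitesimal. Hence neither is $|E|$. ∎

### 5.2 Proof of Proposition 4.2

For $b=0$ we have $\xi U=\partial_0U$, and there is nothing to prove. Let $b\ge1$. Write $\varphi$ for the coordinates in $B_b$ and $z'$ for those in earlier blocks. Later blocks play no role.

Put $\eta=\xi/\Lambda_b$. Its coefficients depend only on $z'$, so it commutes with $\partial_j$ for $j\in B_b$. Its coefficients in the $z'$ directions are infinitesimal.

Suppose that the proposition fails. By Lemma 3.1, $\eta U$ is then finite after shrinking. We derive a contradiction to Theorem 2.1(ii), shrinking as needed.

**Step 1: Take logarithms until the growth in $\varphi$ is moderate.** Set $V_0=U$. Given $V_k$, shrink so that one of the derivatives $\partial_jV_k$, $j\in B_b$, has the largest absolute value throughout the box and is either finite or infinite. Call it $A_k$. If $A_k$ is infinite, put $V_{k+1}=\log|A_k|$. By assumption, $A_0$ is infinite.

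Lemma 3.1 gives two facts.

- Each $\eta V_k$ is finite. Indeed, $\eta V_{k+1}=\partial_j(\eta V_k)/A_k$, where $A_k=\partial_jV_k$.
- We have $A_{k+1}\ll A_k$. Indeed, $A_{k+1}/A_k$ is a partial derivative of the infinitesimal function $-1/A_k$.

We claim that some $A_k$ is finite. The argument follows Rosenlicht's bound on the rank of a Hardy field [18].

List the generators and all intermediate values in the formula for $U$. Include $1/u$ with each $\log u$, and include $\sin u$ and $\cos u$ together. Call the list $g_1,\dots,g_n$. Every partial derivative of a $g_l$ is a polynomial in $g_1,\dots,g_n$ over ${}^*\mathbb R$. So each $A_k$ is a rational expression in these $n$ functions, with nowhere vanishing denominator.

Suppose that $A_0,\dots,A_{n+1}$ are all infinite. Any $n+1$ rational functions of $n$ variables are algebraically dependent. Hence $A_0,\dots,A_n$ satisfy a nonzero polynomial relation over ${}^*\mathbb R$. Since its terms sum to zero, two of them are $\asymp$ to each other after shrinking. Taking the logarithm of the absolute value of their quotient shows that
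$$a_0+\sum_{k=0}^{n}m_kV_{k+1}$$
is finite, for a constant $a_0$ and integers $m_k$ that are not all zero.

Let $k$ be the least index with $m_k\ne0$, and differentiate in the direction that defines $A_{k+1}$. The first term gives $m_kA_{k+1}$, and all later terms are $\ll A_{k+1}$. This derivative is therefore infinite, contrary to Lemma 3.1. The claim follows.

Stop just before the first finite $A_k$. We obtain a tame function $V$ and a largest $\varphi$-derivative $A=\partial_jV$ such that
$$\eta V\text{ is finite},\qquad A\text{ is infinite},\qquad\nabla_\varphi\log|A|\text{ is finite}.$$

**Step 2: Normalize and pass to the limit.** Fix a real value $\varphi^*$ in the box, and put
$$u(z')=V(z',\varphi^*),\qquad v(z')=A(z',\varphi^*),\qquad H=\frac{V-u}{v}.$$
By Step 1, $\partial_jH=A/v\asymp1$, and the other $\varphi$-derivatives of $H$ are no larger. Since $H(z',\varphi^*)=0$, the function $H$ is finite. Shrink so that all its first and second derivatives are finite. Then $\eta H\approx\omega_b\cdot\nabla_\varphi H$. Because $v$ is infinite,

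$$0\approx\frac{\eta V}{v}=\frac{\eta u}{v}+\frac{\eta v}{v}\,H+\eta H. \tag{5.1}$$

By (4.1), fix $z'=p$ such that $\omega_b(p)$ has rationally independent entries. The function $G=H(p,\cdot)^\circ$ is $C^1$, and $\partial_jG$ vanishes nowhere. By Theorem 2.1(i), it is a standard tame function of $\varphi$ on a sub-box.

The quotients $\eta u/v$ and $\eta v/v$ do not depend on $\varphi$. Evaluating (5.1) at two points where $G$ takes different values shows that both are finite at $p$. Taking standard parts in (5.1) now gives
$$\omega_b(p)\cdot\nabla G=\alpha+\beta G$$
with real $\alpha$ and $\beta$. By Theorem 2.1(ii), $G$ is constant on the sub-box. This contradicts $\partial_jG\ne0$. ∎

## 6 Conclusions

Networks of fixed size built from arithm, comparisons, $\exp$, $\log$ and $\sin$ have a positive approximation error for smooth functions, however large their weights are. Their continuous limits in one variable are locally formulas on a dense open set, and the arctangent is not among them. Among these elementary operations, fixed-size universality therefore requires both the sine and the arctangent. The sine alone already changes the rate from polynomial to exponential.

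Two questions remain. The first is whether the error of sine networks is bounded below by $\exp(-W^{C})$ for some constant $C$, which would make the exponential rate optimal up to the power of $W$. The second is whether the classification extends to non-elementary activations such as the error function.

## References

[1] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971).

[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20 (2019).

[3] M. Boshernitzan. Universal formulae and universal differential equations. *Ann. of Math.* 124 (1986).

[4] M. Bronstein. Simplification of real elementary functions. *ISSAC*, 1989.

[5] L. van den Dries, P. Ehrlich. Fields of surreal numbers and exponentiation. *Fund. Math.* 167 (2001); erratum, 168 (2001).

[6] L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56 (1997).

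[7] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85 (1994).

[8] H. Gonshor. *An Introduction to the Theory of Surreal Numbers.* Cambridge University Press, 1986.

[9] D. Graça, M. Campagnolo, J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.* 40 (2008).

[10] Y. Jiao, Y. Lai, X. Lu, F. Wang, J. Z. Yang, Y. Yang. Deep neural networks with ReLU-sine-exponential activations break curse of dimensionality in approximation on Hölder class. *SIAM J. Math. Anal.* 55 (2023).

[11] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54 (1997).

[12] M. Laczkovich, I. Ruzsa. Elementary and integral-elementary functions. *Illinois J. Math.* 44 (2000).

[13] B. Li, H. Yang, S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975.

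[14] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53 (2021).

[15] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999).

[16] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[17] R. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101 (1979).

[18] M. Rosenlicht. The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280 (1983).

[19] Z. Shen, H. Yang, S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *J. Mach. Learn. Res.* 23 (2022).

[20] J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24 (2023).

[21] Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

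[22] D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

[23] D. Yarotsky. Structure of universal formulas. *NeurIPS*, 2023.

[24] D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

[25] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834, Springer, 2004.

[26] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Fourier multi-component and multi-layer neural networks: unlocking high-frequency potential. arXiv:2502.18959.
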